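# Sharp Sample Thresholds for Bounded Confidence Regions in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how many observations are needed for a bounded, finite-sample confidence region in linear regression under the noise assumptions of Residual Intervals Inversion (RII). With $d$ parameters and tolerance $b$, RII needs about $d/b$ observations, whether the tolerance holds at every input or only on average. Under the pointwise assumption we give a necessary and sufficient condition for every full-rank design. For median-zero noise and 90% coverage, $d+3$ generic observations are necessary and sufficient. Under the averaged assumption, no procedure saves a single observation over RII. We also find the optimal radius on Gaussian data just above each threshold. It is of order $n/(n-d)$ in the first case. In the second it grows exponentially near the threshold, and the optimal exponent is exactly half that of RII with a perfect predictor.

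## 1 Introduction

A confidence region must be bounded before it can give finite intervals for all coordinates or finite worst-case linear costs. With i.i.d. Gaussian noise, $d+1$ observations suffice. Methods that use only the signs of the residuals allow far more general noise, but need about $2d$.

Guille-Escuret and Ndiaye (2024) introduced RII, which asks only that the noise be nonnegative, and nonpositive, with probability at least $b$. This tolerance may hold at each input or on average over inputs, with the same coverage guarantee. RII keeps the parameters whose fitted values lie between label and prediction at $k\approx bn$ points or more. Its authors observe that boundedness requires $k\ge d$.

We ask how far this requirement, and the size of the region near it, can be improved by any procedure. The answer depends on the version of the tolerance:

- **Pointwise threshold.** A bounded region exists if and only if $(1-b)^w\le\alpha$, where $w=n-d+1$ for generic designs. A region whose size does not depend on the true parameter exists if and only if $b^w+(1-b)^w\le\alpha$ (Theorem 1).
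- **Pointwise radius.** For $\log n\ll n-d\ll n$, the optimal radius on Gaussian data has order $n/(n-d)$ (Theorem 2).
- **Averaged threshold.** The condition $k\ge d$ is necessary for every procedure (Theorem 3).
- **Averaged radius.** For $b=1/2$ and $n=2(1+\delta)d$ with $d^{-1/2}\ll\delta\ll1$, RII with a perfect predictor has radius $4^{(1+o(1))/\delta}$. The optimum is $2^{(1+o(1))/\delta}$, attained by combining two deliberately biased predictors (Theorem 4, for all $b$).

## 2 Related Work

Exact inference from residual signs goes back to Daniels (1954) and was developed by Coudin and Dufour (2009) and Chernozhukov et al. (2009). A bounded region defined by a fixed set of admissible sign vectors must exclude those of all unbounded cells. By Wendel's (1962) formula, this takes about $2d$ generic observations. Sign-Perturbed Sums (Csáji et al., 2015) assumes symmetric noise, and Carè (2022) studies its boundedness. These results concern particular methods, whereas our lower bounds apply to all procedures.

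The closest results on minimal sample sizes concern a single location. The sample range covers a median with probability at least $1-2^{1-n}$ (Thompson, 1936). The expression $b^w+(1-b)^w$ appears in the HulC of Kuchibhotla et al. (2024), which uses $w$ independent estimators with bounded median bias. The preprint arXiv:2612.40279 derives conditions of the form $(1-\epsilon)^n\le\alpha$ for locally bounded regions. Abbott and Rosenblatt (1962) saved an observation by giving up equivariance. We know of no earlier exact threshold for general regression designs under the present assumptions.

Several proof ideas are borrowed. The reduction to two-point noise comes from the theory of concentration functions (Rogozin, 1961), and our counting argument is related to that of Odlyzko (1988). Theorem 3 follows the pattern of Gleser and Hwang (1987). Hidden-direction models come from Diakonikolas et al. (2017), and Diakonikolas et al. (2023) plant mass on a hyperplane to prove computational lower bounds. Ours are information-theoretic. Union bounds over Gaussian submatrices appear in work on erasure-robust frames (Wang, 2018).

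## 3 Problem Setting

Consider the model
$$Y_i=\theta_\star^\top X_i+\varepsilon_i,\qquad i\in[n],\quad \theta_\star\in\mathbb R^d .$$
Let $X$ be the $n\times d$ design matrix and $X^+$ its pseudoinverse. Put $\hat\theta=X^+Y$ and $M=I-XX^+$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $b\in(0,1/2]$ and $\alpha\in(0,1)$ are fixed.

### 3.1 Assumptions

**Assumption 1 (pointwise tolerance).** The design is arbitrary and fixed. The $\varepsilon_i$ are independent, with $\mathbb P(\varepsilon_i\ge0)\ge b$ and $\mathbb P(\varepsilon_i\le0)\ge b$.

**Assumption 2 (averaged tolerance).** The pairs $(X_i,Y_i)$ are i.i.d. with a law $P$ such that
$$\operatorname{tol}_P(\theta_\star):=\mathbb E\min\{P(\varepsilon_1\ge0\mid X_1),\,P(\varepsilon_1\le0\mid X_1)\}\ge b .$$

These are Assumptions 3 and 2 of the RII paper, with its independence condition read as mutual independence. Note that
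$$\operatorname{tol}_P(\theta_\star)=\min_{F\subset\mathbb R^d}\big[P(X_1\in F,\varepsilon_1\ge0)+P(X_1\notin F,\varepsilon_1\le0)\big].\tag{1}$$
So the tolerance is concave in $P$ and at least $P(\varepsilon_1=0)$. Because atoms are allowed, Assumption 2 is weaker than a zero conditional median even at $b=1/2$.

### 3.2 Objectives

A procedure maps the data, measurably and without randomization, to a set $\Theta\subset\mathbb R^d$. It is *valid* under an assumption if $\mathbb P(\theta_\star\in\Theta)\ge1-\alpha$ whenever that assumption holds.

We measure size under the benchmark $Q$, in which $X_i\sim N(0,I_d)$ and $Y_i\sim N(0,1)$ are all independent. Thus $\theta_\star=0$, and we set $\operatorname{rad}\Theta=\sup_{\theta\in\Theta}|\theta|$. Our lower bounds allow the procedure to be tailored to $Q$, so they also cover procedures given a perfect predictor.

Let $\widehat Y_i$ be the value at $X_i$ of a fixed predictor, and let $I_i$ be the closed interval between $Y_i$ and $\widehat Y_i$. With all $n$ points used for testing, RII is
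$$\Theta_{\rm RII}=\{\theta:C(\theta)\ge k\},\qquad C(\theta)=\#\{i:\theta^\top X_i\in I_i\},$$
where
$$k=\max\{j:\mathbb P(\operatorname{Bin}(n,b)\ge j)\ge1-\alpha\}=bn+O(\sqrt n).$$

## 4 Construction of Optimal Confidence Regions

All proofs are in Appendix A.

### 4.1 Reducing the Noise to Coin Flips

Under Assumption 1, each noise variable is a coin flip between two values on opposite sides of zero.

**Lemma 1.** *Under Assumption 1, the law of $\varepsilon$ is a mixture of laws of the form $\varepsilon_i=l_i+B_ig_i$. Here $l_i\le0\le l_i+g_i$ are constants, and the $B_i$ are independent Bernoulli variables with means in $[b,1-b]$. In particular, $|\varepsilon_i|\le g_i$.*

We call $g_i$ the *gap*. Large noise requires large gaps, and large gaps tend to show up in the least squares residual $MY$.

### 4.2 Boundedness under Pointwise Tolerance

Fix a design of rank $d$ and a nonzero matrix $A$. The target is $A\theta_\star$, for instance the whole parameter or one coordinate. Define
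$$w=\min\{\#\operatorname{supp}(Xu):Au\ne0\}.$$
If $A=I$ and every $d$ rows are linearly independent, then $w=n-d+1$.

A procedure is *bounded* if $A\Theta(Y)$ is bounded for every $Y$. It is *uniformly bounded* if $\sup_\theta\operatorname{diam}A\Theta(X\theta+e)<\infty$ for every $e\in\mathbb R^n$.

Let $T(\theta)$ index the $w$ largest values of $|\theta^\top X_i-\widehat Y_i|$, with ties broken by index. Consider the regions
$$\{\theta:\ \theta^\top X_i\in I_i\text{ for some }i\in T(\theta)\},\tag{2}$$
$$\{\theta:\ |A(\theta-\hat\theta)|\le K\,|MY|\}.\tag{3}$$

**Theorem 1.** *Under Assumption 1:*

*(a) A valid bounded procedure exists if and only if $(1-b)^w\le\alpha$. In that case (2) is one, for any predictor.*

*(b) A valid uniformly bounded procedure exists if and only if $b^w+(1-b)^w\le\alpha$. In that case (3) is one, for a finite $K=K(X,A)$.*

RII counts all residual intervals, although a remote parameter can meet $d-1$ of them for free. Region (2) checks only the points where the parameter disagrees most with the predictor.

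### 4.3 Radius under Pointwise Tolerance

The constant $K$ can be large and hard to compute, so we also give an explicit ball. Put
$$q=\Big\lceil\frac{12}{b\alpha^2}\Big\rceil,\qquad \kappa^2=\min_iM_{ii}-q\max_{i\ne j}|M_{ij}|,\qquad \beta=\max_i|X^+e_i|,$$
where $e_i$ is the $i$-th basis vector. Return $\mathbb R^d$ if $n\le q$, $\kappa^2\le0$ or $\operatorname{rank}X<d$. Otherwise return
$$\Big\{\theta:\ |\theta-\hat\theta|\le D\Big(\|X^+\|+\frac{2\sqrt q\,\beta}{\kappa}\Big)\Big\},\qquad D=\frac{4\sqrt{q/b}}{\kappa}\,|MY|.\tag{4}$$

**Theorem 2.** *The ball (4) is valid under Assumption 1. Let $d\ge2$, $s=n-d$, $n\to\infty$ and $s/\log n\to\infty$.*

*(a) Under $Q$, the ball (4) satisfies $\operatorname{rad}\Theta=O_P(n/s)$.*

*(b) If also $s=o(n)$, every procedure valid under Assumption 1 satisfies $Q(\operatorname{rad}\Theta\ge cn/s)\ge1-\alpha-o(1)$, for a universal $c>0$.*

In the range of part (b), the least squares error has order $\sqrt{n/s}$. The best distribution-free radius is its square.

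### 4.4 Boundedness under Averaged Tolerance

Under Assumption 2, all of the tolerance may come from inputs on one hyperplane. With fewer than $d$ such inputs, the sample is still in general position.

**Theorem 3.** *For all $n$ and $d$, there is a procedure valid under Assumption 2 and bounded $Q$-almost surely if and only if $k\ge d$. In that case RII is one.*

### 4.5 Radius under Averaged Tolerance

Let $H(x)=-x\log x-(1-x)\log(1-x)$, and for $bn>d$ put
$$r=bn-d,\qquad \Lambda=\frac{nH(b)}{r},\qquad L=\frac nr .$$
Let $C_+$ and $C_-$ be the RII counts for the shifted predictors $\widehat Y+L$ and $\widehat Y-L$. Define
$$\Theta_\pm=\Big\{\theta:\ C_+(\theta)+C_-(\theta)\ge2bn-\sqrt{2n\log(1/\alpha)}\Big\}.$$

**Theorem 4.** *The region $\Theta_\pm$ is valid under Assumption 2 for any predictor. Let $n\to\infty$ with $\sqrt n\ll r\ll n$, take the perfect predictor $\widehat Y=0$, and fix $\eta>0$.*

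*(a) $\Lambda^{-1}\log\operatorname{rad}\Theta_{\rm RII}\to1$ in $Q$-probability.*

*(b) $Q\big(\log\operatorname{rad}\Theta_\pm\le(\tfrac12+\eta)\Lambda\big)\to1$.*

*(c) Every procedure valid under Assumption 2 satisfies*
$$Q\big(\log\operatorname{rad}\Theta\ge(\tfrac12-\eta)\Lambda\big)\ge\tfrac12(1-\alpha)^2-o(1).$$

Informally, there are about $e^{nH(b)}$ ways to fit $d$ observations exactly. A fit of norm $t$ passes near each further observation with probability about $1/t$. RII accepts after $r$ such coincidences. The region $\Theta_\pm$ gives a near fit half the weight of an exact fit, so it requires $2r$. Part (c) shows that no valid procedure can require more.

## 5 Applications

### 5.1 Confidence Intervals on Coordinates

Suppose a binary regressor equals one on at most half of the sample, and $\alpha<1/2$, so that $k\le n/2$. Starting from a linear predictor, changing that coefficient leaves at least $k$ fitted values equal to their predictions. The RII interval for the coefficient is therefore the whole line at every sample size. Theorem 1(b), with $A$ selecting that coordinate, gives a finite 90% interval under median-zero noise as soon as $w\ge5$.

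### 5.2 Choosing the Sample Size

The table gives the minimal $n$ for generic designs at $b=1/2$ and $\alpha=0.1$, in the dimensions used in the RII experiments.

| | $d=3$ | $d=10$ | $d=50$ |
|---|---|---|---|
| RII, and the optimum under Assumption 2 | 9 | 26 | 113 |
| Assumption 1, uniformly bounded | 7 | 14 | 54 |
| Assumption 1, bounded | 6 | 13 | 53 |

## 6 Conclusion

The two tolerance assumptions give RII the same coverage, but they have different limits. Under the pointwise assumption, a constant number of observations beyond $d$ suffices. Under the averaged assumption, the RII threshold is exactly optimal, and the exponent of its radius can be halved but not reduced further.

The constants in (4) are conservative. The lower bounds in Theorems 3 and 4(c) use noise with an atom at zero. If atoms are excluded, the proof of Theorem 3 still shows that about $d/(2b)$ observations are necessary, so the two assumptions remain separated for $b<1/2$.

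## A Proofs

Besides textbook concentration inequalities, we use four published results.

- **(F1)** Given $N$ Euclidean vectors of norm at least $\lambda>0$, at most $\binom N{\lfloor N/2\rfloor}\le2^N/\sqrt{N+1}$ subsets have their sum in a given open ball of radius $\lambda/2$ (Kleitman, 1970).
- **(F2)** Let $G$ be an $N\times d$ standard Gaussian matrix, with $N\ge d\ge2$ and $m=N-d+1$. Then $\mathbb P(\sigma_{\min}(G)\le x)\le(e\sqrt N x/m)^m$. If $N\ge d+2$, then $\mathbb E\|G^+\|_F^2=d/(N-d-1)$ (Chen and Dongarra, 2005; Halko et al., 2011, Appendix A).
- **(F3)** For $1\le s\le n/2$, the $(s+1)$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cs/\sqrt n$, with probability at least $1-Ce^{-cs^2}$ (Szarek, 1991).
- **(F4)** With probability tending to one, all $z$ in a uniformly random subspace of $\mathbb R^n$ of dimension at most $n/2$ satisfy $|z|_1\ge c\sqrt n\,|z|$ (Kashin, 1977).

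### A.1 Lemma 1

We have $\mathbb P(\varepsilon_i>0)\le1-b$ and $\mathbb P(\varepsilon_i\ge0)\ge b$. Hence some $p_i\in[b,1-b]$ lies between these two probabilities. Splitting the atom at zero, write the law of $\varepsilon_i$ as a mixture of a law on $[0,\infty)$, with weight $p_i$, and a law on $(-\infty,0]$. Draw $h_i$ from the first, $l_i$ from the second and $B_i\sim\operatorname{Bernoulli}(p_i)$, all independently. Put $g_i=h_i-l_i$ and condition on $(l,g)$. ∎

### A.2 Theorem 1

Let $V$ be the column space of $X$. A *circuit* is an inclusion-minimal support of a nonzero vector $Xu\in V$. It determines $u$ up to scale, and we call it *relevant* if $Au\ne0$.

By induction on the support, every $e\in V$ is a sum of vectors of $V$ supported on circuits inside $\operatorname{supp}e$. So relevant circuits exist, and each has at least $w$ elements.

There is a finite $\Gamma=\Gamma(X,A)>0$ such that, for all $T\subset[n]$ and $e\in\mathbb R^n$,
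$$|AX^+e|\le\Gamma\big(|Me|+\max_{i\notin T}|e_i|\big)\quad\text{if $T$ contains no relevant circuit,}\tag{5}$$
$$|e|_\infty\le\Gamma|Me|\quad\text{if $\operatorname{supp}e$ contains no circuit.}\tag{6}$$
Indeed, for a fixed $T$, or a fixed support, each inequality compares two seminorms on a finite-dimensional space. The left one vanishes whenever the right one does, and there are finitely many sets to consider.

**Sufficiency in (a).** The set $T(\theta_\star)$ does not depend on the noise. The event $\{\theta_\star^\top X_i\in I_i\}$ contains $\{\varepsilon_i\le0\}$ or $\{\varepsilon_i\ge0\}$, according to the sign of $\widehat Y_i-\theta_\star^\top X_i$. By independence, (2) misses $\theta_\star$ with probability at most $(1-b)^w$.

If $\theta$ lies in (2), then $|\theta^\top X_i-\widehat Y_i|\le|Y-\widehat Y|_\infty$ outside a set $T$ of at most $w-1$ indices. Applying (5) to $e=X\theta$ bounds $|A\theta|$.

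**Necessity in (a).** Take $u$ attaining $w$, scaled so that $Au\notin A\Theta(0)$. Let $Y_i=B_iu^\top X_i$ with independent $B_i\sim\operatorname{Bernoulli}(b)$. This law satisfies Assumption 1 for every $\theta_\star=xu$ with $x\in[0,1]$. With probability $(1-b)^w$ we observe $Y=0$, and then $\theta_\star=u$ is missed.

**Necessity in (b).** Let $D_0=\sup_\theta\operatorname{diam}A\Theta(X\theta)$. Use the same law, with $|Au|>2D_0$. Each of $\Theta(0)$ and $\Theta(Xu)$ contains at most one of $0$, $u/2$ and $u$. One of these three parameters is therefore missed both when $Y=0$ and when $Y=Xu$. These outcomes have total probability $(1-b)^w+b^w$.

**Sufficiency in (b).** Take $K=\Gamma+2\Gamma^2$ and fix a two-point law from Lemma 1. Choose a relevant circuit whose smallest gap $g_*$ is as large as possible. Then $\{i:g_i>g_*\}$ contains no relevant circuit, so (5) gives
$$|AX^+\varepsilon|\le\Gamma(|M\varepsilon|+g_*).$$
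A miss means $|AX^+\varepsilon|>K|M\varepsilon|$, and hence implies
$$|M\varepsilon|<g_*/(2\Gamma).\tag{7}$$
This is impossible if $g_*=0$. Otherwise, pick $w$ indices of the chosen circuit and condition on all the other coins.

Suppose two distinct patterns of the $w$ remaining coins satisfy (7) and agree at some index. The difference $e$ of their noise vectors is supported on a proper subset of a circuit, and $|e|_\infty\ge g_*$. By (6), $|Me|\ge g_*/\Gamma$, which contradicts (7).

So at most two patterns cause a miss, and if there are two they are complementary. The miss probability is thus at most $\prod\pi_i+\prod(1-\pi_i)$ for some $\pi_1,\dots,\pi_w\in[b,1-b]$. This expression is multilinear, so its maximum has the form $b^j(1-b)^{w-j}+b^{w-j}(1-b)^j$. By convexity in $j$, it is at most $b^w+(1-b)^w$. ∎

### A.3 Theorem 2

**Validity.** Fix a two-point law from Lemma 1. Let $T$ index the $q$ largest gaps and put $\tau^2=\sum_{i\notin T}g_i^2$. We first show that $\mathbb P(\tau>D)\le\alpha$. We may assume $\tau>0$.

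There are $q$ disjoint groups of indices, each with $\sum g_i^2\ge\tau^2/(2q)$. If every index of $T$ meets this bound alone, use these singletons. Otherwise every $g_i^2$ outside $T$ is below $\tau^2/(2q)$, and greedy grouping gives $q$ groups with sums in $[\tau^2/(2q),\tau^2/q)$.

Let $B'$ be an independent copy of $B$. For each group $G$, set
$$\Delta_G=\sum_{i\in G}(B_i-B_i')g_iMe_i .$$
The variables $B_i-B'_i\in\{0,\pm1\}$ are symmetric, with variance at least $2b(1-b)\ge b$. Expanding moments,
$$S:=\mathbb E|\Delta_G|^2\ge\frac{b\kappa^2\tau^2}{2q},\qquad \mathbb E|\Delta_G|^4\le\Big(\frac1b+3\Big)S^2\le\frac{3S^2}b .$$
By the Paley–Zygmund inequality, $|\Delta_G|\ge\lambda:=\kappa\tau\sqrt{b/(4q)}$ with probability at least $b/12$. The number $N$ of groups where this holds therefore dominates $\operatorname{Bin}(q,b/12)$.

In each group, use a fair coin to choose between $B$ and $B'$. This leaves the law of $\varepsilon$ unchanged. Conditioning on everything except the fair coins of those $N$ groups, (F1) gives
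$$\mathbb P(\tau>D)=\mathbb P(|M\varepsilon|<\lambda/2)\le\mathbb E(N+1)^{-1/2}\le\Big(\mathbb E\frac1{N+1}\Big)^{1/2}\le\sqrt{\frac{12}{bq}}\le\alpha .$$

Now suppose $\tau\le D$. Split $\varepsilon=\varepsilon_T+\varepsilon'$ into its parts on and off $T$, so that $|\varepsilon'|\le D$. By Gershgorin's theorem,
$$\kappa|\varepsilon_T|\le|M\varepsilon_T|\le|M\varepsilon|+D\le2D .$$
Hence $|\hat\theta-\theta_\star|\le\|X^+\|D+\sqrt q\,\beta\,|\varepsilon_T|$, and $\theta_\star$ lies in (4).

**Part (a).** Under $Q$, the matrix $M$ projects onto a uniformly random $s$-dimensional subspace. Apply the Johnson–Lindenstrauss bound to all $e_i$ and $e_i\pm e_j$. Since $s\gg\log n$, it gives $\kappa^2=(1+o_P(1))s/n$. Also $|MY|=O_P(\sqrt s)$, so $D=O_P(\sqrt n)$.

By (F2), $\|X^+\|=O_P(\sqrt n/s)$, while $\|X^+\|_F$ and $|\hat\theta|$ are $O_P(\sqrt{n/s})$. Given $X^\top X$, the matrix $X$ is a Haar rotation of a fixed matrix. Concentration on the sphere and a union bound give
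$$\beta=O_P\Big(\frac{\|X^+\|_F+\|X^+\|\sqrt{\log n}}{\sqrt n}\Big)=O_P(s^{-1/2}).$$
Substituting into (4) gives $O_P(n/s)$.

**Part (b).** Realize $Q$ by $Y_i=\Phi^{-1}((U_i+B_i)/2)$, where $\Phi$ is the standard normal distribution function, the $U_i$ are uniform on $(0,1)$, and the $B_i$ are fair coins.

Given $(X,U)$, the $Y_i$ are independent. Each takes two equally likely values, one at most $U_i-1$ and one at least $U_i$. Put $z_i=U_i-1/2$. Then every $\theta$ with $|X\theta-z|_\infty\le1/2$ satisfies Assumption 1 for this conditional law, and is covered with conditional probability at least $1-\alpha$. It suffices to find such a $\theta=\theta(X,U)$ of norm at least $cn/s$, with probability tending to one.

Let $y$ be a unit left singular vector of $X$ for $\sigma_{\min}(X)$, signed so that $y^\top z\ge0$. Put $x=z+\operatorname{sign}(y)/4$. Given $(y,z)$, the range of $M$ is a uniformly random $s$-dimensional subspace of $y^\perp$. Thus $\mathbb E|Mx|^2\le s$. By duality and (F4),
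$$\min_\theta|X\theta-x|_\infty=\max\{v^\top x:\ Mv=v,\ |v|_1\le1\}=O_P(\sqrt{s/n}).$$

With probability tending to one, a minimizer $\theta$ has $|X\theta-x|_\infty\le1/8$. It then satisfies $|X\theta-z|_\infty\le3/8$ and
$$\sigma_{\min}(X)\,|\theta|\ge y^\top X\theta\ge|y|_1/8 .$$
Up to sign, $y$ is uniform on the sphere, so $|y|_1\ge\sqrt n/2$ with probability tending to one. Appending $s$ Gaussian columns to $X$, interlacing and (F3) give $\sigma_{\min}(X)\le Cs/\sqrt n$ with probability tending to one. Hence $|\theta|\ge n/(16Cs)$. ∎

### A.4 Theorem 3

**Sufficiency.** Take $F$ in (1) to be the set where the predictor is at most $\theta_\star^\top x$. This gives $\mathbb P(\theta_\star^\top X_i\in I_i)\ge b$, which is Lemma 1 of the RII paper. So RII is valid. Under $Q$, every $d$ rows are almost surely linearly independent. If $k\ge d$, the region is then a finite union of bounded polytopes.

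**Necessity.** Fix a unit vector $u$ and $v\in\mathbb R^d$, and define a law $P_{u,v}$ as follows. With probability $b$ the observation is *special*, with $X_i\sim N(0,I-uu^\top)$ and $Y_i=v^\top X_i$. Otherwise it follows $Q$.

For every integer $j$, the parameter $v+ju$ fits the special observations exactly, so its tolerance is at least $b$. A valid procedure covers each of these parameters with probability at least $1-\alpha$. By the reverse Fatou lemma, it is unbounded with probability at least $1-\alpha$.

Now draw $u$ uniformly and $v\sim N(0,I_d)$ independently. Condition on the set $S$ of special indices, and suppose $\#S\le d-1$. The law of $X_S$ is invariant under orthogonal transformations of $\mathbb R^d$. Its Gram matrix is Wishart with $d-1\ge\#S$ degrees of freedom, and so has a density. Given the Gram matrix, $X_S$ has the same law as under $Q$. Therefore $X_S$ has a density.

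Given $X_S$, the vector $Y_S=X_Sv$ is a nondegenerate Gaussian, and the other observations follow $Q$. The whole sample is thus absolutely continuous with respect to $Q$.

A procedure that is bounded $Q$-almost surely is therefore almost surely bounded when $\#S\le d-1$. This forces $\mathbb P(\operatorname{Bin}(n,b)\ge d)\ge1-\alpha$, that is, $k\ge d$. ∎

For atomless noise, take $v=0$, make observations special with probability $2b$, and let every $Y_i$ be an independent $N(0,1)$. The same argument gives $\mathbb P(\operatorname{Bin}(n,2b)\ge d)\ge1-\alpha$.

### A.5 Theorem 4

**Validity.** At $\theta_\star$, the statistic $C_++C_-$ is a sum of $n$ independent variables in $[0,2]$, each with mean at least $2b$. Hoeffding's inequality gives validity.

**Upper bounds.** Fix $\gamma>0$. Let $N$ be an integer with $m:=N-d+1\sim\gamma r$, and let $\log t=(1+\eta)\Lambda/\gamma$. By (F2) and a union bound,
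$$Q\big(\exists\,S,\theta:\ \#S=N,\ |\theta|\ge t,\ |X_S\theta|\le L\sqrt n\big)\le\binom nN\Big(\frac{enL}{mt}\Big)^m\le e^{-\eta nH(b)+o(n)}.\tag{8}$$
Here we used $N/n\to b$ and $r\log(n/r)=o(n)$.

If $\theta\in\Theta_{\rm RII}$, some set $S$ of $k$ rows has $|X_S\theta|\le|Y|$. Since $|Y|\le L\sqrt n$ with probability tending to one and $k-d+1\sim r$, the case $\gamma=1$ of (8) gives the upper bound in (a).

For (b), only $O_P(n/L^2)=o_P(r)$ observations have $|Y_i|\ge L$. Each other observation contributes
$$\mathbf 1\{|\theta^\top X_i|\le L\}+\mathbf 1\{\theta^\top X_i=Y_i\}$$
to $C_++C_-$. Almost surely, no $\theta$ fits more than $d$ observations exactly. So every $\theta\in\Theta_\pm$ has $|\theta^\top X_i|\le L$ for at least $2bn-d-o_P(r)=d+(2-o_P(1))r$ indices. Applying (8) with $\gamma<2$ close to $2$ and $\eta$ small proves (b).

**A hidden parameter.** Both lower bounds use the following model. Fix $\eta\in(0,1)$, $\gamma>0$ and $\nu\in(0,1]$, and now let
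$$\log t=(1-\eta)\Lambda/\gamma,$$
so that $t\to\infty$. For a unit vector $u$, an observation from $P_u$ has type $a\in\{0,1,2\}$ with probability $p_a$. Given its type,
$$Y_i\sim N(0,1),\qquad u^\top X_i=\mu_aY_i+\sigma_a\xi_i .$$
Here $\xi_i$ and the component of $X_i$ in $u^\perp$ are independent standard Gaussians, independent of $Y_i$. The parameters are:

| Type | $p_a$ | $\mu_a$ | $\sigma_a$ |
|---|---|---|---|
| 1 (exact fit) | $(d-\eta r)/n$ | $1/t$ | $0$ |
| 2 (near fit) | $\gamma r/n$ | $1/(2t)$ | $\nu/(2t)$ |
| 0 (background) | $1-p_1-p_2$ | $-(p_1\mu_1+p_2\mu_2)/p_0$ | $\sqrt{1-\mu_0^2}$ |

The choice of $\mu_0$ makes $\sum_ap_a\mu_a=0$, so inputs and labels are uncorrelated. For large $n$, $|\mu_0|\le2/t$. Let $\bar P$ be the law of $n$ observations from $P_u$, averaged over a uniform $u$.

**Lemma 2.** *For any events $F_n$, we have $\bar P(F_n)\le\sqrt{2Q(F_n)}+o(1)$.*

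**Proof.** Let $S$ index the observations of types 1 and 2. Let $E$ be the event that at most $d-2$ observations have type 1 and that $\#S\le d-2+\gamma r$. Since $r\gg\sqrt n$, we have $\mathbb P(E)\to1$. By Cauchy–Schwarz, it suffices to show that $\bar P(\,\cdot\cap E)$ has a density with squared $L^2(Q)$ norm at most $2+o(1)$.

We prove this with $\sigma_1$ replaced by an arbitrary number in $(0,1/t]$, uniformly in that number. An $L^2$ bound on densities passes to weak limits, which gives the case $\sigma_1=0$.

*Step 1: the second moment.* Consider centered Gaussians with covariances $I+G$ and $I+G'$ strictly between $0$ and $2I$. Their likelihood ratios against $N(0,I)$ have inner product $\det(I-GG')^{-1/2}$.

For type $a$, put $v_a=\mu_a^2+\sigma_a^2$. The matrix $G$ is supported on the span of $u$ and the label axis, where it equals $\begin{pmatrix}v_a-1&\mu_a\\ \mu_a&0\end{pmatrix}$. For two directions with $\rho=u^\top u'$, the inner product is therefore
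$$K_{aa'}(\rho)=\big[(1-\mu_a\mu_{a'}\rho)^2-(1-v_a)(1-v_{a'})\rho^2\big]^{-1/2}.$$
With primes denoting an independent copy, the squared norm is
$$\mathbb E\Big[\mathbf 1_E\mathbf 1_{E'}\prod_{i=1}^nK_{a_ia_i'}(\rho)\Big].\tag{9}$$
The overlap $\rho$ is independent of the types and has density $c_d(1-\rho^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/2\pi}$.

*Step 2: small overlaps.* Dropping the indicators and averaging over types gives $f(\rho)^n$, where $f=\sum p_ap_{a'}K_{aa'}$. Uniformly for $|\rho|\le1/4$,
$$f(\rho)=1+\Big(\sum p_a\mu_a\Big)^2\rho+\Big[\Big(\sum p_a\mu_a^2\Big)^2+\tfrac12\Big(\sum p_a(1-v_a)\Big)^2\Big]\rho^2+O(|\rho|^3).$$
The linear term vanishes and the bracket tends to $b^2/2$. Moreover $nb^2\sim bd\le d/2$. So there is a fixed $\rho_0>0$ such that $f(\rho)^n\le e^{3(d-3)\rho^2/8}$ for $|\rho|\le\rho_0$ and large $n$. This range contributes to (9) at most
$$c_d\int_{\mathbb R}e^{-(d-3)\rho^2/8}\,d\rho=2+o(1).$$

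*Step 3: bounds on the kernels.* Put $\psi=(1-\rho^2)^{-1/2}$. If either type is 0, then $K_{aa'}\le1+O(t^{-2})$.

Otherwise, let $\omega=\sqrt{(1-v_a)(1-v_{a'})}$ and $g=(\sigma_a^2+\sigma_{a'}^2)/2$. The AM–GM inequality gives $\omega+\mu_a\mu_{a'}\le1-g$. Also $\omega-\mu_a\mu_{a'}\ge1-3t^{-2}$. Hence
$$K_{aa'}^{-2}\ge\big(1-(\omega+\mu_a\mu_{a'})|\rho|\big)\big(1+(\omega-\mu_a\mu_{a'})|\rho|\big)\ge(1-3t^{-2})\max\{1-\rho^2,\,g\}.$$
Up to a factor $1+O(t^{-2})$, every such kernel is at most $\psi$. If one of the types is 2, it is also at most $3t/\nu$.

Let $J=\#(S\cap S')$. On $E\cap E'$, at most $d-2$ indices have type 1 in both copies, so
$$\prod_iK_{a_ia_i'}\le e^{o(n)}\,\psi^{\min(J,\,d-2)}\,(3t/\nu)^{(J-d+2)_+}.\tag{10}$$

*Step 4: large overlaps.* Fix a small $\delta>0$. By (10), the part of (9) with $|\rho|>\rho_0$ and $J\le(1-\delta)d$ is at most $e^{o(n)}(1-\rho_0^2)^{(\delta d-3)/2}$, which tends to zero.

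Suppose instead that $J>(1-\delta)d$ and that $E\cap E'$ holds. For large $n$, the set $S'$ then differs from $S$ in at most $2\delta n$ places, and its size is within $\delta n$ of $bn$. Given $S$, there are at most $e^{nH(2\delta)}$ such sets. Since $p_1+p_2\to b$, each has probability at most $e^{-nH(b)+O(\delta)n+o(n)}$.

Next, $\mathbb E\psi^{d-2}=\pi c_d$, and
$$(3t/\nu)^{(J-d+2)_+}\le(3t/\nu)^{\gamma r}=e^{(1-\eta)nH(b)+o(n)}.$$
This part of (9) is therefore at most
$$\exp\big\{n\big[-\eta H(b)+H(2\delta)+O(\delta)+o(1)\big]\big\},$$
which tends to zero for small enough $\delta$. ∎

**Part (c).** Take $\nu=1$ and $\gamma=2(1+\eta)$. Type 1 observations satisfy $Y_i=tu^\top X_i$. For type 2, the law of $Y_i$ given $X_i$ is $N(tu^\top X_i,1/2)$. By concavity of (1),
$$\operatorname{tol}_{P_u}(tu)\ge p_1+\frac{p_2}2=\frac{d+r}n=b .$$
A valid procedure thus has $\bar P(\operatorname{rad}\Theta\ge t)\ge1-\alpha$. Lemma 2 gives $Q(\operatorname{rad}\Theta\ge t)\ge(1-\alpha)^2/2-o(1)$. Since $\log t=\frac{1-\eta}{2(1+\eta)}\Lambda$ and $\eta$ is arbitrary, (c) follows.

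**Lower bound in (a).** Take $\gamma=1+3\eta$. The count $C(tu)$ includes every type 1 observation. It includes a type 2 observation whenever $\nu|\xi_i|\le|Y_i|$. Choose $\nu$ so small that this has probability at least $(1+2\eta)/\gamma$.

Under $P_u$, the count is then binomial with mean at least $bn+\eta r$. Put $C^*=\max_{|\theta|=t}C(\theta)$. Then $\bar P(C^*\ge bn+\eta r/2)\to1$, and Lemma 2 gives
$$Q(C^*\ge bn+\eta r/2)\ge\tfrac12-o(1).$$

Changing one observation changes $C^*$ by at most one. By McDiarmid's inequality, $\mathbb E_QC^*\ge bn+\eta r/2-O(\sqrt n)$, and $C^*$ is within $O_P(\sqrt n)$ of its mean. Since $r\gg\sqrt n$, we get $Q(C^*\ge k)\to1$. Hence $\log\operatorname{rad}\Theta_{\rm RII}\ge\frac{1-\eta}{1+3\eta}\Lambda$ with probability tending to one. Letting $\eta\to0$ completes the proof. ∎
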